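\documentclass[preprint,authoryear,11pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}_\tau}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\loss}{\mathrm{loss}}

\begin{document}
\begin{frontmatter}
\title{Ultimate deficiency of sampling designs for scalar diffusions with known volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a scalar diffusion $\dif X_t=f(t,X_t)\dif t+\dif W_t$ on a fixed interval we assess an $n$-point design by its Le Cam deficiency relative to the full trajectory. This is the largest increase of Bayes risk over all priors and all loss functions with values in $[0,1]$. The drift ranges over any set of functions of uniformly linear growth that is bounded in a weighted parabolic H\"older space of non-integer order $s$. For $s>4$ we prove that the least deficiency is $\kappa n^{-2}+o(n^{-2})$ and give a variational formula for $\kappa$. Either the two endpoint observations are sufficient, or $\kappa>0$ and all asymptotically optimal designs have the same limiting density, which we characterise. For $s<4$ the exact order over the whole H\"older class is $n^{-s/2}$. The results apply to bounded families of processes of Ornstein--Uhlenbeck type with smooth coefficients and known volatility.
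\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider a real-valued process solving
\begin{equation}\label{model}
\dif X_t=f(t,X_t)\dif t+\dif W_t,\qquad X_0=x_0,
\end{equation}
where $W$ is a Wiener process. One trajectory is recorded at the times $\tau=(t_1,\ldots,t_n)$, where $T_*\le t_1<\cdots<t_n\le T^*$. The experimental domain $\D=[T_*,T^*]$, $0<T_*<T^*$, is fixed.

The unknown parameter $\theta=(x_0,f)$ belongs to an arbitrary non-empty subset $\Theta$ of the class
\[
\Theta(s,R)=\bigl\{(x_0,f):\ |x_0|\le R,\ |f(t,x)|\le R(1+|x|),\ \|f\|_{s,x}\le R(1+|x|)^R\ \text{for all }t,x\bigr\}.
\]
Here $s>0$ is not an integer and $\|f\|_{s,x}$ is the parabolic H\"older norm on $\R\times[x-1,x+1]$. It controls the derivatives $\partial_t^i\partial_x^jf$ with $2i+j<s$, and their H\"older constants of order $s-2i-j$ in $x$ and $(s-2i-j)/2$ in $t$ whenever the order is less than one. A known, smooth and positive volatility can be reduced to one by a parameter-free change of variable, and our conditions then refer to the transformed drift.

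\citet{Lacko} studied this design problem for drifts affine in $x$. Following \citet{Pazman}, he rated a design by its \emph{ultimate efficiency}, which compares its Fisher information with that of the whole path on $\D$. He also pointed out that drift parameters cannot be estimated consistently on a fixed domain. Consequently no limit theorem links the Fisher information to the risk of a procedure based on one trajectory. In this paper we determine how much risk is really lost by sampling, and which designs make this loss smallest.

Let $P_\theta$ and $P_\theta^\tau$ be the laws of the path on $\D$ and of the sample. We call
\[
\delta(\tau)=\inf_\Pi\sup_{\theta\in\Theta}\|\Pi P^\tau_\theta-P_\theta\|_{\mathrm{TV}}
\]
the \emph{ultimate deficiency} of $\tau$. The infimum is over Markov kernels, and $\|\cdot\|_{\mathrm{TV}}$ is the supremum over events. This is the deficiency of \citet{LeCam}. It is the least $\varepsilon$ such that, for every loss with values in $[0,1]$, the risk function of any procedure based on the path can be matched within $\varepsilon$ from the sample. We write $\delta_n$ for its infimum over $n$-point designs. A known volatility is essential for this comparison: uncountably many mutually singular path laws would give $\delta(\tau)=1$.

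In Section~\ref{sec:def} we prove that $\delta_n=O(n^{-\min(s,4)/2})$, and that for $s<4$ this order is attained on $\Theta(s,R)$. For $s>4$ we find the leading term of $\delta(\tau)$ for all fine designs containing the endpoints. In Section~\ref{sec:opt} we deduce, for $s>4$ and every $\Theta\subset\Theta(s,R)$, that
\[
n^2\delta_n\longrightarrow\kappa=\frac1{24}\max_{c\in\cC}\Bigl(\int_\D c^{1/3}\Bigr)^3 .
\]
The compact convex set $\cC\subset L^1(\D)$ is generated by the decision problems on $\Theta$. The constant is positive unless the two endpoint observations are sufficient, and in the positive case the maximiser determines the optimal design density.

Two groups of earlier results are related to ours. The first concerns variances and Fisher information. \citet{SY} found the order $n^{-2}$ and the cube-root rule for a linear parameter in correlated noise; see \citet{DKZ} for later developments. \citet{DCFZ} computed the Fisher information lost by sampling an ergodic scalar diffusion, and \citet{JH} optimised observation times numerically. Theorem~\ref{thm:opt} is a Sacks--Ylvisaker theorem for the worst bounded decision problem, in models that may be nonlinear and nonparametric.

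The second group concerns comparison of experiments. \citet{MN}, \citet{GCL} and \citet{Mariucci} proved asymptotic equivalence of diffusions and their discretisations by means of upper bounds on the deficiency. The elementary bound, obtained by joining the observations with bridges as in \citet{BL}, has order $n^{-1}$ for smooth drifts. For Gaussian regression, \citet{Rohde} and \citet{Reiss} improved on the construction of Brown and Low by linear transformations of the data. Deficiencies of the order of the square of the elementary bound are also known for Gaussian shifts \citep{Torgersen} and for additional independent observations \citep{Mammen}. We know of no earlier determination of the order or the constant for nonlinear diffusions on a fixed domain.

Our proof works with Bayes risks and does not construct an optimal kernel. As in \citet{BT}, Gaussian integration by parts doubles a pathwise rate for irregular test functions. The difficulty is that the likelihood process has infinitely many coordinates, so there is no Malliavin matrix for it to invert. We overcome this in Section~\ref{sec:curv} by combining the convexity of the Bayes gain with a reconstruction, on all dyadic scales, of the function that governs the bridges.

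We use the following \emph{notation}. In Sections~\ref{sec:lik}--\ref{sec:def} designs contain both endpoints unless stated otherwise. The length of the gap of $\tau$ containing $t$ is $\Delta_\tau(t)$, its maximum is $\Delta=\|\tau\|$, and $\F$ is the $\sigma$-field of the sample. Time integrals are over $\D$ by default. The expectation $\E$ refers to the law $P$ of a standard Wiener process restricted to $\D$. For a function $q(t,x)$ we put $q_t=q(t,X_t)$ and $\check q(t,x)=\int_0^xq(t,y)\dif y$. We write $Z=\cO(\varepsilon)$ if $\|Z\|_{L^p(P)}\le C_p\varepsilon$ for every $p<\infty$, uniformly in $\theta$, $\tau$ and any time variables.

\section{Likelihood of the observations}\label{sec:lik}

The bridges of \eqref{model} depend on the drift only through
\[
g_\theta=-\bigl(\partial_tf+f\,\partial_xf+\tfrac12\partial_x^2f\bigr),
\]
which up to sign is the reciprocal characteristic of \citet{Clark}. We usually omit the index $\theta$. In this section and the next we assume that $|x_0|\le R$, that $f\in C^{1,2}$ with $|f|\le R(1+|x|)$, and that
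\begin{equation}\label{A}
|g(t,x)|\le C(1+|x|)^C,\qquad \|g\|_{r,x}\le K(1+|x|)^C
\end{equation}
for some $r\in(1,2)\cup(2,3)$ and $K\ge1$. Constants do not depend on $K$ unless $K$ is said to be fixed. For $3<s<5$ the class $\Theta(s,R)$ satisfies \eqref{A} with $r=s-2$ and fixed $K$.

\begin{lemma}\label{lem:lik}
The density $L_\theta=\dif P_\theta/\dif P$ is positive, and for some function $\Psi_\theta$
\begin{equation}\label{ell}
\ell_\theta=\ln L_\theta=\Psi_\theta(X_{T_*},X_{T^*})+\int\check g_\theta(t,X_t)\dif t .
\end{equation}
There are $C$ and $p_0\in[2,\infty)$, depending only on $R$ and $\D$, such that $\E[L_\theta|Z|]\le C\|Z\|_{L^{p_0}(P)}$ for all $Z$.
\end{lemma}

\begin{proof}
The process $X_t-x_0(1-t/T_*)_+$ starts at zero and agrees with $X$ on $\D$. By Gronwall's inequality its drift $b_t$ is bounded by $C(1+\sup|W|)$ on $[0,T^*]$. Girsanov's theorem gives it a positive density $\tilde L$ with respect to Wiener measure. By the Cauchy--Schwarz inequality,
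\[
\E\tilde L^{1+\varepsilon}=\E_\theta\exp\Bigl(\varepsilon\int_0^{T^*}b\,\dif W+\frac\varepsilon2\int_0^{T^*}b^2\dif t\Bigr)\le\Bigl(\E_\theta\exp\Bigl((\varepsilon+2\varepsilon^2)\int_0^{T^*}b^2\dif t\Bigr)\Bigr)^{1/2},
\]
which is bounded for small $\varepsilon$. As $L_\theta$ is a conditional expectation of $\tilde L$, the last claim follows from the inequalities of Jensen and H\"older.

Given $X_{T_*}$, the log-likelihood is $\int f\,\dif X-\frac12\int f^2\dif t$. By It\^o's formula for $\check f$, this is a function of the endpoints minus $\int(\partial_t\check f+\frac12f^2+\frac12\partial_xf)\dif t$. The last integrand has $x$-derivative $-g$.
\end{proof}

Let $\chi$ be a Lipschitz function vanishing at $T_*$ and $T^*$. We denote by $\partial_\chi$ the derivative of a path functional in the direction $\chi$ and put
\[
\partial_\chi^*F=F\int\dot\chi\,\dif X-\partial_\chi F .
\]
One-dimensional Gaussian integration by parts gives $\E\,\partial_\chi^*F=0$ if $F$ is $C^1$ on almost every line in the direction $\chi$ and both terms are integrable. The same holds conditionally on the path at any set of times where $\chi$ vanishes. By \eqref{ell},
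\begin{equation}\label{dell}
\partial_\chi\ell=\int g_t\,\chi(t)\dif t .
\end{equation}

A bar denotes linear interpolation between design points. Under $P$ the process $\beta=X-\bar X$ consists of independent Brownian bridges and is independent of $\F$. Its covariance $k_t(t')=k(t,t')$ is non-negative, $\int\dot k_t\,\dif X=\beta_t$, and for $t\in[t_i,t_{i+1}]$
\begin{equation}\label{m}
m(t):=\int k(t,t')\dif t'=\tfrac12(t-t_i)(t_{i+1}-t)\le\Delta^2 .
\end{equation}
With $\varphi$ the standard normal density, define
\begin{gather*}
G[q]=\int\bigl(\check q_t-\E[\check q_t\mid\F]\bigr)\dif t,\qquad S[p,q]=\int m(t)\,p_tq_t\,\dif t,\\
M_tq=\int_0^1\!\!\int_\R q\bigl(t,\bar X_t+\lambda\beta_t+y\sqrt{(1-\lambda^2)k(t,t)}\bigr)\varphi(y)\,\dif y\,\dif\lambda .
\end{gather*}

\begin{lemma}\label{lem:G}
If $q$ has polynomial growth in $x$, then $G[q]=\cO(\Delta)$. If moreover $\partial_xq$ is continuous in $x$ and has polynomial growth, then
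\begin{gather}
G[q]=\int q(t,\bar X_t)\beta_t\,\dif t+\cO(\Delta^{3/2}),\label{Glin}\\
G[q]=\int\partial^*_{k_t}M_tq\,\dif t,\qquad \partial_{k_t}G[q]=\int k(t,t')q_{t'}\dif t',\label{Gdiv}\\
\partial_\chi G[q]=G[\chi\,\partial_xq]+\int(\chi-\bar\chi)(t)\,\E[q_t\mid\F]\,\dif t.\label{Gder}
\end{gather}
\end{lemma}

\begin{proof}
Given $\F$, the gaps contribute independent centred terms to $G[q]$. A gap of length $d$ contributes $\cO(d^{3/2})$ to $G[q]$ and $\cO(d^2)$ to the remainder in \eqref{Glin}. Burkholder's inequality gives both estimates.

Write $M_tq=\int_0^1M_t^\lambda q\,\dif\lambda$. Integration by parts in $y$ gives $\partial_\lambda M^\lambda_t\check q=\partial^*_{k_t}M_t^\lambda q$. Integrating over $\lambda$ and $t$ proves the first formula in \eqref{Gdiv}. The other two follow by differentiation, since $\partial_\chi\E[\check q_t\mid\F]=\bar\chi(t)\E[q_t\mid\F]$ and $\bar k_t=0$.
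\end{proof}

For smooth $\chi$ we have $\chi-\bar\chi=O(\Delta^2)$. Hence, by \eqref{Gder}, derivatives of $G[q]$ of order $i$ in fixed smooth directions are $\cO(\Delta)$, provided $q$ has $i$ continuous $x$-derivatives of polynomial growth.

The likelihood of the sample is $L^\tau=\E[L\mid\F]$. We abbreviate
\[
G=G[g],\qquad S=S[g,g],\qquad \tilde S=\iint k(t,t')\,g_{t'}\,M_tg\,\dif t\,\dif t' .
\]
Both $S$ and $\tilde S$ are $\cO(\Delta^2)$. For fixed $K$ we have $M_tg-g_{t'}=\cO(\Delta^{1/2})$ within a gap, so $\tilde S-S=\cO(\Delta^{5/2})$.

\begin{proposition}\label{prop:exp}
Uniformly in $\theta$ and $\tau$:
\begin{itemize}
\item[(a)] $\E|L^\tau-L|\le C\Delta\sup_t\|g_t\|_{L^{p_0}(P)}$, where $C$ depends only on $R$ and $\D$;
\item[(b)] $\E|L^\tau-L(1-G)|\le C\Delta^2$;
\item[(c)] $\E|L^\tau-L(1-G+\frac12G^2+\frac12S)|\le C\Delta^{5/2}$ for fixed $K$.
\end{itemize}
\end{proposition}

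\begin{proof}
Let $\nabla$ be the Cameron--Martin gradient with respect to $\beta$. The Gaussian $L^1$ Poincar\'e inequality \citep{Pisier} states that $\E|F-\E[F\mid\F]|\le2\E\|\nabla F\|$. We have $\nabla\ell=\nabla G$ and
\[
\|\nabla G\|^2=\iint k(t,t')g_tg_{t'}\dif t\,\dif t'\le\Delta^2\int g_t^2\dif t .
\]
Taking $F=L$ and using Lemma~\ref{lem:lik} proves (a).

The approximants in (b) and (c) have gradients $-LG\nabla G$ and $\frac12L((G^2+S)\nabla G+\nabla S)$, with norms $L\,\cO(\Delta^2)$ and $L\,\cO(\Delta^3)$. They can therefore be replaced by their conditional expectations. By \eqref{Gdiv} and conditional integration by parts,
\[
\E[LG\mid\F]=\E[L\tilde S\mid\F],\qquad \E[LG^2\mid\F]=\E[L(1+G)\tilde S\mid\F].
\]
Thus these conditional expectations differ from $L^\tau$ by $-\E[L\tilde S\mid\F]$ and $\frac12\E[L(S-\tilde S+G\tilde S)\mid\F]$, respectively.
\end{proof}

\section{Decision problems and a uniform bound on their curvature}\label{sec:curv}

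Take a finite set $\Theta_0\subset\Theta$, a positive prior $\pi$ on it, and a compact set $\mathcal W\subset[0,1]^{\Theta_0}$ listing the gains of the available actions. We identify this decision problem with the convex, positively homogeneous function
\[
\phi(y)=\max_{w\in\mathcal W}\sum_\theta\pi_\theta w_\theta y_\theta,\qquad y\in\R^{\Theta_0}.
\]
From now on $L$, $\ell$, $g$, $G$ and $S$ are vectors indexed by $\Theta_0$, and vectors are multiplied componentwise. A \emph{scalar} is a quantity that does not depend on $\theta$. The Bayes gain lost by sampling is
\[
\loss_\phi(\tau)=\E\phi(L)-\E\phi(L^\tau).
\]
For dominated experiments on Polish spaces, Le Cam's randomisation criterion states that $\delta(\tau)=\sup_\phi\loss_\phi(\tau)$; see \citet{LeCam} and \citet[Chapter~6]{Torgersen}.

\begin{definition}
For $0<\eta<1$, let $\cP_\eta$ be the set of decision problems $\phi$ that are $C^2$ on the open positive orthant and satisfy there
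\[
D^2\phi(y)[yz,yz]\le\eta^{-1}\sum_\theta\pi_\theta y_\theta z_\theta^2\qquad\text{for all }z.
\]
Let $\cP=\bigcup_\eta\cP_\eta$.
\end{definition}

The set $\cP$ is convex, because a mixture of two problems is a problem with the mixed prior.

\begin{lemma}\label{lem:reg}
For every $\eta\in(0,1)$ we have $\delta(\tau)\le\sup_{\phi\in\cP_\eta}\loss_\phi(\tau)+2\eta$.
\end{lemma}

\begin{proof}
Let $\phi_0$ be any problem. We may take $\mathcal W$ convex. Replace each gain $w_\theta$ by $w_\theta-\eta w_\theta^2/2$ and call the new problem $\phi_1$. If $w^*$ is optimal for $\phi_1$ at $y>0$, strong concavity shows that the use of $w$ instead costs at least $\frac\eta2\sum\pi_\theta y_\theta(w_\theta-w_\theta^*)^2$. The new gain is $1$-Lipschitz in $w_\theta$, so
\[
\phi_1(y+yz)+\phi_1(y-yz)-2\phi_1(y)\le2\sum_\theta\pi_\theta y_\theta\max_{v\ge0}\bigl(|z_\theta|v-\tfrac\eta2v^2\bigr)=\eta^{-1}\sum_\theta\pi_\theta y_\theta z_\theta^2 .
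\]
Let $\phi(y)$ be the average of $\phi_1(vy)$ over $v\in[1-\eta,1]^{\Theta_0}$ with respect to a smooth compactly supported density. This problem is smooth on the open orthant and inherits the inequality, so $\phi\in\cP_\eta$. On the orthant $0\le\phi_0(y)-\phi(y)\le2\eta\sum\pi_\theta y_\theta$, which proves the claim.
\end{proof}

For $\phi\in\cP_\eta$, random vectors $z,z'$ and a vector process $(z_t)$, define
\[
\Lambda(z)=\E[D\phi(L)\cdot Lz],\qquad Q(z,z')=D^2\phi(L)[Lz,Lz'],\qquad\|z\|_\phi^2=\int\E Q(z_t,z_t)\dif t .
\]
The form $Q$ is non-negative, so $\|\cdot\|_\phi$ is a seminorm. By homogeneity, $Q$ vanishes if one argument is a scalar. Since $0\le\partial_\theta\phi\le\pi_\theta$, Lemma~\ref{lem:lik} gives
\begin{equation}\label{crude}
z=\cO(\varepsilon)\quad\Longrightarrow\quad|\Lambda(z)|\le C\varepsilon,\qquad\E Q(z,z)\le C\varepsilon^2/\eta .
\end{equation}
Applying $\E\,\partial_\chi^*F=0$ to $F=D\phi(L)\cdot Lz$ yields
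\begin{equation}\label{ibp}
\E Q(\partial_\chi\ell,z)=\Lambda(d_\chi z),\qquad\text{where }d_\chi z=\partial_\chi^*z-z\,\partial_\chi\ell .
\end{equation}
The right side can be bounded independently of $\eta$ and of the size of $\Theta_0$. To exploit this we approximate $g$ by scalar combinations of the vectors $\partial_\chi\ell$. Put $e(t,x)=(1,t,x,x^2)\T$.

\begin{lemma}\label{lem:gram}
There are $\chi_a\in C_c^\infty(0,1)$, $a\ge1$, with $\|\chi_a\|_{C^2}\le2^{-a}$ and the following property. If $v_a=\int_0^1e(t,W_t)\chi_a(t)\dif t$ and $\Gamma=\sum_av_av_a\T$, then $1/\det\Gamma$ has moments of all orders.
\end{lemma}

\begin{proof}
The components of $e(t,t^2)$ are linearly independent. Choose $\omega_1,\ldots,\omega_4\in C_c^\infty(0,1)$ dual to them, and let $Y$ be the determinant of the four vectors $\int_0^1e(t,W_t)\omega_i(t)\dif t$. It is a continuous polynomial functional of degree at most three. It is non-zero at the path $t^2$, so it is not almost surely zero. The inequality of \citet{CW} for Gaussian polynomials, which is free of the dimension, gives $\Pr(|Y|\le\varepsilon)\le C\varepsilon^{1/3}$.

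Let $(\chi_a)$ list small non-zero multiples of all functions $\omega_i(Nt-l)$, where $N\ge1$ and $0\le l<N$ are integers. Translation and Brownian scaling act on $e$ by triangular matrices with non-random diagonal. For fixed $N$, the determinants belonging to the $N$ subintervals are therefore non-zero constant multiples of independent copies $Y_l$ of $Y$. Hence $\det\Gamma\ge c_N\max_lY_l^2$ and $\Pr(\det\Gamma\le\varepsilon)\le C_N\varepsilon^{N/6}$ for every $N$.
\end{proof}

Divide $\D$ into $2^j$ \emph{blocks} of level $j$ and length $h_j=2^{-j}|\D|$. For a block $I=(u,u+h]$ put
\[
\chi_{I,a}(t)=\sqrt h\,\chi_a\Bigl(\frac{t-u}h\Bigr),\qquad e_I(t,x)=e\Bigl(\frac{t-u}h,\frac{x-X_u}{\sqrt h}\Bigr).
\]
Let $v_{I,a}$ and $\Gamma_I$ be the quantities of Lemma~\ref{lem:gram} for the rescaled path on $I$. Along any line in path space $\det\Gamma_I$ is a polynomial. Its reciprocal is integrable, so on almost every line in a given direction it has no zero. Thus $\Gamma_I^{-1}$ may appear in \eqref{ibp}. Define
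\[
R_Iq(t,x)=h^{-3/2}\sum_ae_I(t,x)\T\,\Gamma_I^{-1}v_{I,a}\int q_{t'}\,\chi_{I,a}(t')\dif t' .
\]
Whenever $\Gamma_I$ is invertible, $R_I$ reproduces the span of $1,t,x,x^2$. Let $g^j(t,x)=R_Ig(t,x)$, where $I$ is the block of level $j$ containing $t$.

In what follows $A_tq$ stands for either $q_t$ or $M_tq$. In the second case we use only levels with $h_j\ge\Delta$. By \eqref{dell} and scaling, for $t\in I$,
\begin{equation}\label{rep}
A_tg^j=\sum_a\alpha_{t,a}\,\partial_{\chi_{I,a}}\ell,\qquad\alpha_{t,a}=\cO(2^{-a}h_j^{-3/2}).
\end{equation}
The $\alpha_{t,a}$ are scalars, and $\partial_\chi\alpha_{t,a}$ obeys the same bound if $\|\chi\|_\infty\le C\sqrt{h_j}$. Together with \eqref{ibp} this gives a bound at a fixed level:
\begin{equation}\label{fixed}
|\E Q(g^j_t,z)|\le C_j\varepsilon\quad\text{if $z$ and all $\partial_{\chi_{I,a}}z$ are $\cO(\varepsilon)$.}
\end{equation}
The next result sums over the levels and is the main estimate of the paper.

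\begin{proposition}\label{prop:key}
Let $\phi\in\cP_\eta$. The constants below do not depend on $\phi$, $\eta$, $\tau$ or $J$.
\begin{itemize}
\item[(a)] If $r<2$, then $\|Ag\|_\phi^2\le C(K\Delta^{r/2-1}+K^2\Delta^r/\eta)$.
\item[(b)] If $r>2$, $K$ is fixed and $\varepsilon_J=h_J^{(r-2)/4}$, then $\|Ag^J\|_\phi\le C$ and
\[
\|g-g^J\|_\phi\le C\varepsilon_J,\qquad\|Mg-Mg^J\|_\phi\le C\bigl(\varepsilon_J+\Delta^{r/2}\eta^{-1/2}\bigr).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Let $I=(u,u+h]$ have level $j$. Let $\rho$ be $g$ minus its parabolic Taylor polynomial of degree less than $r$ at $(u,X_u)$. This polynomial is reproduced by every $R_{I'}$. Up to a polynomial weight, $\rho$ and $\partial_x\rho$ are bounded by $CKd^r$ and $CKd^{r-1}$, where $d=|t-u|^{1/2}+|x-X_u|$. Therefore, for $t\in I$,
\begin{equation}\label{resid}
A_t(g-g^j)=A_t(\rho-R_I\rho)=\cO(Kh_j^{r/2}).
\end{equation}
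Put $z_t=A_t(g^j-g^{j-1})$, with $g^{-1}=0$. If $I'$ is the parent of $I$, then $z_t=A_t(R_I-R_{I'})\rho$. This identity stays true when the path is varied and the Taylor polynomial is held fixed. It follows that
\begin{equation}\label{incr}
z_t,\ \partial_\chi z_t=\cO(Kh_j^{r/2})\qquad\text{if }\|\chi\|_\infty\le C\sqrt{h_j}.
\end{equation}
For $j=0$ this is immediate from \eqref{A}.

Let $i\in\{j-1,j\}$, $i\ge0$. Let now $I=(u,u+h]$ run over the blocks of level $i$, and set $Z_{I,a}=\int_I\alpha_{t,a}z_t\dif t$ with the coefficients \eqref{rep} of that level. By \eqref{ibp},
\begin{equation}\label{sum}
\int\E Q(A_tg^i,z_t)\dif t=\Lambda\Bigl(\sum_{I,a}\partial^*_{\chi_{I,a}}Z_{I,a}-\sum_{I,a}Z_{I,a}\,\partial_{\chi_{I,a}}\ell\Bigr).
\end{equation}
By \eqref{rep} and \eqref{incr}, both $Z_{I,a}$ and $\partial^*_{\chi_{I,a}}Z_{I,a}$ are $\cO(2^{-a}Kh^{(r-1)/2})$. Since $\partial_{\chi_{I,a}}\ell=\cO(h^{3/2})$, the second sum is $\cO(Kh^{r/2})$.

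The term $\partial^*_{\chi_{I,a}}Z_{I,a}$ depends only on the path up to time $u+2h$, and it has mean zero given the path up to time $u$. The odd blocks and the even blocks thus form two martingale difference sequences. By Burkholder's inequality the first sum is $\cO(h^{-1/2}Kh^{(r-1)/2})$. Subtracting \eqref{sum} for the two values of $i$ and using \eqref{crude}, we obtain
\begin{equation}\label{level}
\|Ag^j-Ag^{j-1}\|_\phi^2\le CKh_j^{r/2-1}.
\end{equation}

Also $\|Ag-Ag^N\|_\phi\le CKh_N^{r/2}\eta^{-1/2}$ by \eqref{resid} and \eqref{crude}. Choose $N$ with $\Delta\le h_N<2\Delta$ and sum the square roots of \eqref{level}, which form a geometric series. This gives (a) and the bounds involving $M$. For $A_tq=q_t$ and $r>2$ we may let $N\to\infty$, which removes the term with $\eta$.
\end{proof}

\section{Ultimate deficiency of designs}\label{sec:def}

We begin with the order of magnitude.

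\begin{theorem}\label{thm:rate}
Let $s>0$ be non-integer and $\Theta\subset\Theta(s,R)$. Every design containing both endpoints satisfies
\[
\delta(\tau)\le C\|\tau\|^{\min(s,4)/2},
\]
where $C$ depends only on $s$, $R$ and $\D$. If $s<4$ and $\Theta=\Theta(s,R)$, then $\delta_n\ge cn^{-s/2}$ for some $c>0$.
\end{theorem}

\begin{proof}
We may assume $\Delta<1$. Suppose first that \eqref{A} holds, and let $\phi\in\cP_\eta$. Convexity and Proposition~\ref{prop:exp}(b) give
\[
\loss_\phi(\tau)\le\E[D\phi(L)\cdot(L-L^\tau)]\le\Lambda(G)+C\Delta^2 .
\]
By \eqref{dell}, \eqref{Gdiv} and \eqref{ibp},
\begin{equation}\label{first}
\Lambda(G-\tilde S)=\iint k(t,t')\,\E Q(g_{t'},M_tg)\,\dif t\,\dif t' .
\end{equation}
For any processes $z,z'$, the Cauchy--Schwarz inequality and \eqref{m} give
\begin{equation}\label{schur}
\Bigl|\iint k(t,t')\,\E Q(z_{t'},z'_t)\,\dif t\,\dif t'\Bigr|\le\Delta^2\|z\|_\phi\|z'\|_\phi .
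\end{equation}
Hence $\loss_\phi(\tau)\le\Delta^2(C+\|g\|_\phi\|Mg\|_\phi)$. We now apply Lemma~\ref{lem:reg} and Proposition~\ref{prop:key}. For $r>2$ and fixed $K$, the choice $\eta=\Delta^2$ gives $\delta(\tau)\le C\Delta^2$. For $r<2$, the choice $\eta=K\Delta^{1+r/2}$ gives
\begin{equation}\label{tame}
\delta(\tau)\le CK\Delta^{1+r/2},
\end{equation}
a bound that is trivial if this $\eta$ is at least one. Since the classes are nested up to a change of $R$, the upper bound follows for all $s>3$.

For $s<3$, mollify $f$ at scale $\Delta$ in $t$ and $\sqrt\Delta$ in $x$, using a smooth compactly supported kernel whose moments of orders one and two vanish. Up to polynomial weights, the result $f^\Delta$ satisfies $|f-f^\Delta|\le C\Delta^{s/2}$ and $\|f^\Delta\|_{s',x}\le C\Delta^{(s-s')/2}$ for $s'>s$. It still has uniformly linear growth. By Girsanov's theorem and Pinsker's inequality, the replacement changes each $P_\theta$, and hence $\delta(\tau)$, by $O(\Delta^{s/2})$. If $2<s<3$, the new model satisfies \eqref{A} with $r=3/2$ and $K=C\Delta^{s/2-7/4}$, and \eqref{tame} applies. If $s<2$, its characteristic is $O(\Delta^{s/2-1})$ up to a polynomial weight. Filling in Brownian bridges and using Proposition~\ref{prop:exp}(a) then gives the claim.

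For the lower bound, add the endpoints to an $n$-point design and let $d_i=t_{i+1}-t_i$ be the resulting gaps. Take a small non-zero $\omega\in C_c^\infty(0,1)$ with integral zero, and put $f(t)=\sum_id_i^{s/2}\omega((t-t_i)/d_i)$. The parameters $(0,f)$ and $(0,0)$ lie in $\Theta(s,R)$ and give the same law of the sample. So $\delta(\tau)$ is at least half the distance between their path laws. By the Cameron--Martin formula this distance is at least $c(\sum_id_i^{s+1})^{1/2}\ge c'n^{-s/2}$.
\end{proof}

For the rest of the paper $s>4$. We may assume $s<5$, so that \eqref{A} holds with $r=s-2>2$ and fixed $K$.

\begin{definition}
The \emph{loss density} of a problem $\phi\in\cP$ is
\[
c_\phi(t)=\E\sum_{\theta,\theta'}\partial_\theta\partial_{\theta'}\phi(L)\,L_\theta L_{\theta'}\,g_\theta(t,X_t)\,g_{\theta'}(t,X_t)=\E Q(g_t,g_t).
\]
We denote by $\cC$ the closure of $\{c_\phi:\phi\in\cP\}$ in $L^1(\D)$.
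\end{definition}

Loss densities are non-negative and do not depend on the design.

\begin{lemma}\label{lem:compact}
The set $\cC$ is convex and compact.
\end{lemma}

\begin{proof}
Convexity holds because $c_\phi$ is linear in $\phi$. Put $c^J_\phi(t)=\E Q(g^J_t,g^J_t)$. Proposition~\ref{prop:key}(b) gives $\|c_\phi-c_\phi^J\|_{L^1}\le C\varepsilon_J$. By \eqref{fixed}, $c^J_\phi\le C_J$, and for $t,t'$ in one block
\[
|c^J_\phi(t)-c^J_\phi(t')|=|\E Q(g^J_t+g^J_{t'},\,g^J_t-g^J_{t'})|\le C_J|t-t'|^{1/2}.
\]
The Arzel\`a--Ascoli theorem now shows that $\cC$ is totally bounded.
\end{proof}

The convexity bound used in Theorem~\ref{thm:rate} overestimates the leading term by a factor of two. To remove this factor we first move the sample likelihood towards $L$ along a vector field on path space.

Fix $J$ and $\varepsilon\in(0,1)$, and put $\eta=\varepsilon\Delta^2$. The symbols $\cO$, $O$ and $o$ may now depend on $J$ and $\varepsilon$, but they are uniform in $\tau$ and $\phi\in\cP_\eta$. Expanding $g^J$ in monomials gives a finite sum
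\begin{equation}\label{psi}
g^J(t,x)=\sum_\nu p^\nu(t,x)\,\partial_{\psi_\nu}\ell,\qquad\psi_\nu=\sum_a\alpha_{\nu,a}\,\chi_{I,a}.
\end{equation}
Here $p^\nu$ is one of $1,t,x,x^2$ times the indicator of a block $I=I(\nu)$ of level $J$. The scalars $\alpha_{\nu,a}$ and all their Fr\'echet derivatives are $\cO(2^{-a})$. For a field $\psi=\sum\alpha_a\chi_a$ with random scalar coefficients we write
\[
\partial_\psi=\sum\alpha_a\partial_{\chi_a},\qquad\partial^*_\psi z=\sum\partial^*_{\chi_a}(\alpha_az),\qquad d_\psi z=\sum d_{\chi_a}(\alpha_az).
\]
Identity \eqref{ibp} then holds with $\psi$ in place of $\chi$.

\begin{lemma}\label{lem:weak}
Let $N[p,q]=G[p]G[q]-S[p,q]$, where each of $p,q$ is $g$ or some $p^\nu$. Let $Y$ be $1$ or some $\partial_{\psi_{\nu'}}\ell$. Then, as $\Delta\to0$,
\[
\Lambda(YN[p,q])=o(\Delta^2),\qquad\E Q(\partial_{\psi_\nu}\ell,\,YN[p,q])=o(\Delta^2).
\]
\end{lemma}

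\begin{proof}
We prove the first estimate uniformly over a larger class. We require of $p$ and $q$ only that they be $C^1$ in $x$ and H\"older of order $1/2$ in $t$ on each block of level $J$, with bounds polynomial in $x$. We require of $Y$ only that it be continuously Fr\'echet differentiable where the $\Gamma_I$ are invertible, and that it and the norm of its derivative be $\cO(1)$.

Put $z_t=YG[q]M_tp$ and $\sigma=\int k_t\,M_tp\,\dif t$, so that $\|\sigma\|_\infty=\cO(\Delta^2)$. By \eqref{Gdiv},
\[
\int d_{k_t}z_t\,\dif t=YG[p]G[q]-Y\iint k(t,t')\,q_{t'}M_tp\,\dif t\,\dif t'-G[q]\,(\partial_\sigma Y+Y\partial_\sigma\ell).
\]
The last term is $\cO(\Delta^3)$. The double integral is $S[p,q]+\cO(\Delta^{5/2})$. Indeed, $M_tp-p_{t'}=\cO(\Delta^{1/2})$ on each gap lying within a block, and the at most $2^J$ other gaps contribute $\cO(\Delta^3)$. Thus \eqref{ibp} gives
\[
\Lambda(YN[p,q])=\iint k(t,t')\,\E Q(g_{t'},z_t)\,\dif t\,\dif t'+O(\Delta^{5/2}).
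\]
Split $g=g^j+(g-g^j)$ at an arbitrary level $j$. Both $z_t$ and its derivatives in fixed smooth directions are $\cO(\Delta)$. By \eqref{fixed} the first part is therefore at most $C_j\Delta^3$ in absolute value. By \eqref{schur}, \eqref{crude} and Proposition~\ref{prop:key}(b), the second is at most
\[
C\Delta^2\varepsilon_j\,\Delta\eta^{-1/2}=C\varepsilon^{-1/2}\varepsilon_j\Delta^2,
\]
with $C$ independent of $j$. Letting $\Delta\to0$ and then $j\to\infty$ proves the first estimate.

The second expression equals $\sum_a\Lambda(d_\chi(\alpha YN[p,q]))$, where $\chi=\chi_{I,a}$ and $\alpha=\alpha_{\nu,a}$. By \eqref{Gder},
\[
d_\chi(\alpha YN[p,q])=d_\chi(\alpha Y)\,N[p,q]-\alpha Y\bigl(N[\chi\partial_xp,q]+N[p,\chi\partial_xq]+\cO(\Delta^3)\bigr).
\]
Because $r>2$, the three main terms multiplied by $2^a$ belong to the larger class, uniformly in $a$. Summing over $a$ completes the proof.
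\end{proof}

\begin{theorem}\label{thm:exact}
Let $s>4$ and $\Theta\subset\Theta(s,R)$. For designs containing both endpoints, as $\|\tau\|\to0$,
\[
\delta(\tau)=\frac1{24}\max_{c\in\cC}\int_\D c(t)\,\Delta_\tau(t)^2\,\dif t+o(\|\tau\|^2).
\]
\end{theorem}

\begin{proof}
The bounded function $(m-\Delta_\tau^2/12)/\Delta^2$ has integral zero on each gap. It therefore tends to zero weakly$^*$ in $L^\infty$, and hence uniformly on the compact set $\cC$. So it suffices to prove that $\delta(\tau)=\frac12\max_{\cC}\int mc+o(\Delta^2)$.

\emph{Step 1: moving the sample likelihood.} Let $\phi\in\cP_\eta$, with $J$, $\varepsilon$ and $\eta$ as above. Define $U=\sum_\nu G[p^\nu]\,\psi_\nu$ and, for $0\le\lambda\le1$,
\[
z^\lambda=1-G+\tfrac12(G^2+S)-\lambda\,d_U(1-G)+\tfrac12\lambda^2\,d_U^21 .
\]
Direct calculation gives
\begin{equation}\label{flow}
\partial_\lambda z^\lambda+d_Uz^\lambda=\tfrac12d_U(G^2+S)+\lambda\,d_U^2G+\tfrac12\lambda^2\,d_U^31=\cO(\Delta^3).
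\end{equation}
To see the order, note that each $d_U$ contributes one factor $G[p^\nu]$. These factors and $G$ remain $\cO(\Delta)$ after differentiation, by \eqref{Gder}, and $S$ remains $\cO(\Delta^2)$. At most two $x$-derivatives of $g$ occur.

Let $\phi_b$ be the convolution of $\phi$ with a smooth probability density supported in a ball of radius $b$. Then $0\le\partial_\theta\phi_b\le\pi_\theta$, and Euler's identity for $\phi$ gives $|y\cdot D\phi_b(y)-\phi_b(y)|\le Cb$. Put $y=Lz^\lambda$, so that $L\,d_Uz^\lambda=y\,\partial_U^*1-\partial_Uy$. Integration by parts yields
\[
\E[D\phi_b(y)\cdot L\,d_Uz^\lambda]=\E\bigl[(y\cdot D\phi_b(y)-\phi_b(y))\,\partial_U^*1\bigr]=O(b).
\]
With \eqref{flow} this gives $\partial_\lambda\E\phi_b(Lz^\lambda)=O(\Delta^3)+O(b)$. Integrate over $\lambda$ and let $b\to0$. By Proposition~\ref{prop:exp}(c) we get $\E\phi(Lz^1)=\E\phi(L^\tau)+o(\Delta^2)$. Convexity now implies
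\begin{equation}\label{upper}
\loss_\phi(\tau)\le\Lambda(1-z^1)+o(\Delta^2).
\end{equation}

\emph{Step 2: the upper bound.} We have
\[
1-z^1=(G-S)-\tfrac12N[g,g]+d_U1-d_UG-\tfrac12d_U^21 .
\]
Write $B(z,z')=\int m(t)\E Q(z_t,z'_t)\dif t$, so that $|B(z,z')|\le\Delta^2\|z\|_\phi\|z'\|_\phi$. Let $\approx$ denote equality up to $C\varepsilon_J\Delta^2+o(\Delta^2)$, with $C$ independent of $J$ and $\varepsilon$. We evaluate $\Lambda$ on the five terms.

For the first term we use \eqref{first} and $\tilde S-S=\cO(\Delta^{5/2})$. Since $\Delta^{r/2}\eta^{-1/2}\to0$, Proposition~\ref{prop:key}(b) and \eqref{schur} allow us to replace $g$ by $g^J$ in both arguments. On a gap lying within a block, $M_tg^J-g^J_{t'}$ and its derivatives along the $\chi_{I,a}$ are $\cO(\Delta^{1/2})$. On the at most $2^J$ other gaps they are $\cO(1)$. So \eqref{fixed} gives
\[
\Lambda(G-S)\approx B(g^J,g^J).
\]
The second term contributes $o(\Delta^2)$ by Lemma~\ref{lem:weak}. The third contributes $\E Q(\partial_U\ell,1)=0$. For the fourth, \eqref{ibp}, Lemma~\ref{lem:weak} and \eqref{psi} give
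\[
\Lambda(d_UG)=\sum_\nu\E Q(\partial_{\psi_\nu}\ell,\,G[p^\nu]G)\approx\sum_\nu\E Q(\partial_{\psi_\nu}\ell,\,S[p^\nu,g])=B(g^J,g).
\]
Finally $d_U1=\partial_U^*1-\partial_U\ell$, where $\partial_U^*1$ is a scalar. In the same way,
\[
\Lambda(d_U^21)=-\sum_{\nu,\nu'}\E Q\bigl(\partial_{\psi_\nu}\ell,\,G[p^\nu]G[p^{\nu'}]\,\partial_{\psi_{\nu'}}\ell\bigr)\approx-B(g^J,g^J).
\]
Since $B(g^J,g^J)\approx B(g^J,g)\approx B(g,g)=\int mc_\phi$, we obtain $\Lambda(1-z^1)\approx\frac12\int mc_\phi$. By \eqref{upper} and Lemma~\ref{lem:reg},
\[
\delta(\tau)\le\frac12\max_{\cC}\int mc+(C\varepsilon_J+2\varepsilon)\Delta^2+o(\Delta^2).
\]
As $J$ and $\varepsilon$ are arbitrary, the upper bound follows.

\emph{Step 3: the lower bound.} It suffices to consider sequences of designs along which $m/\Delta^2$ converges weakly$^*$ to some $\mu$. Then $\Delta^{-2}\max_\cC\int mc\to\sup_{\phi\in\cP}\int\mu c_\phi$ by compactness. Fix $\phi\in\cP$. By Proposition~\ref{prop:exp} and \eqref{Glin}, we have $L^\tau\to L$ and
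\[
\frac{L-L^\tau}\Delta-\frac L\Delta\int g(t,\bar X_t)\beta_t\,\dif t\longrightarrow0
\]
in probability. Given $\F$, the vector $\Delta^{-1}\int g(t,\bar X_t)\beta_t\dif t$ is centred Gaussian. Its covariance matrix tends to $\int\mu(t)g_tg_t\T\dif t$ for every path. Conditional characteristic functions then show that
\begin{equation}\label{clt}
\bigl(L^\tau,\ (L-L^\tau)/\Delta\bigr)\longrightarrow(L,\,L\zeta)\quad\text{in distribution},
\end{equation}
where, given the path, $\zeta$ is centred Gaussian with that limiting covariance. Since $\E[L-L^\tau\mid\F]=0$,
\[
\loss_\phi(\tau)=\E\bigl[\phi(L)-\phi(L^\tau)-D\phi(L^\tau)\cdot(L-L^\tau)\bigr].
\]
The integrand is non-negative. Divided by $\Delta^2$, it converges in distribution to $\frac12Q(\zeta,\zeta)$. Fatou's lemma gives $\liminf\delta(\tau)/\Delta^2\ge\frac12\int\mu c_\phi$, and it remains to take the supremum over $\phi$.
\end{proof}

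A kernel that attains the order $n^{-2}$ has to move the observations. To see this, take equidistant designs and two parameters, labelled $0$ and $1$, whose characteristics differ on $\D\times\R$. Suppose that $\Pi$ returns a path through the observed points. With $w_0=L_1^\tau/(L_0^\tau+L_1^\tau)$ and $w_1=1-w_0$, the measures $w_0\cdot\Pi P_0^\tau$ and $w_1\cdot\Pi P_1^\tau$ coincide. Hence
\[
4\max_{\theta=0,1}\|\Pi P_\theta^\tau-P_\theta\|_{\mathrm{TV}}\ge\E\bigl|w_0(L_0-L_0^\tau)-w_1(L_1-L_1^\tau)\bigr|.
\]
By \eqref{clt} and Fatou's lemma the right side is at least $c/n$ for large $n$. No choice of bridges can therefore give Theorem~\ref{thm:rate} for $s>2$.

\section{Asymptotically optimal designs}\label{sec:opt}

We now allow all $n$-point designs in $\D$. For a probability density $\xi$ bounded away from zero, let $\tau_n(\xi)$ consist of its quantiles of orders $0,\frac1{n-1},\ldots,1$. The functional $\int c^{1/3}$ is continuous and strictly concave on $\cC$, so it has a unique maximiser $c_*$. Put
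\[
\kappa=\frac1{24}\Bigl(\int c_*^{1/3}\Bigr)^3\qquad\text{and, if }\kappa>0,\qquad\xi_*=c_*^{1/3}\Big/\int c_*^{1/3}.
\]

\begin{theorem}\label{thm:opt}
Let $s>4$ and $\Theta\subset\Theta(s,R)$. If the restriction of $g_\theta$ to $\D\times\R$ does not depend on $\theta$, then $\kappa=0$ and the design $(T_*,T^*)$ has deficiency zero. Otherwise $0<\kappa<\infty$ and the following hold.
\begin{itemize}
\item[(a)] $n^2\delta_n\to\kappa$.
\item[(b)] For $\xi_\varepsilon=(1-\varepsilon)\xi_*+\varepsilon/|\D|$ with $0<\varepsilon<1$, we have $\lim n^2\delta(\tau_n(\xi_\varepsilon))\le\kappa/(1-\varepsilon)^2$.
\item[(c)] If $n$-point designs $\tau_n$ satisfy $n^2\delta(\tau_n)\to\kappa$, their empirical distributions converge weakly to $\xi_*(t)\dif t$.
\end{itemize}
\end{theorem}

\begin{proof}
If $g$ is a scalar, all loss densities vanish. The endpoints are then sufficient by \eqref{ell} and the factorisation theorem.

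Otherwise choose two parameters, labelled $0$ and $1$, with different characteristics. Give them equal prior weights, and take the gains $(1-v^2,1-(1-v)^2)$, $v\in[0,1]$. Then $\phi(y)=\frac12(y_0+y_1-y_0y_1/(y_0+y_1))$ belongs to $\cP_{1/4}$, and
\begin{equation}\label{brier}
c_\phi(t)=\E\Bigl[\frac{L_0^2L_1^2}{(L_0+L_1)^3}\bigl(g_1(t,X_t)-g_0(t,X_t)\bigr)^2\Bigr].
\end{equation}
This is positive on an interval, so $\kappa>0$. Finiteness follows from Lemma~\ref{lem:compact}.

Differentiating $\int((1-\lambda)c_*+\lambda c)^{1/3}$ at $\lambda=0$, with monotone convergence of the difference quotients, gives
\begin{equation}\label{equiv}
\int c\,c_*^{-2/3}\le\int c_*^{1/3}\qquad\text{for all }c\in\cC,
\end{equation}
where $0/0=0$. Equivalently, $\int c/\xi_*^2\le24\kappa$. For $\tau=\tau_n(\xi)$ the functions $n\Delta_\tau$ are uniformly bounded, and they tend to $1/\xi$ almost everywhere by Lebesgue's differentiation theorem. Theorem~\ref{thm:exact} and Lemma~\ref{lem:compact} therefore give
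\[
n^2\delta(\tau_n(\xi))\longrightarrow\frac1{24}\max_{c\in\cC}\int\frac c{\xi^2}.
\]
This proves (b), and hence $\limsup n^2\delta_n\le\kappa$.

Now let $\tau_n$ be arbitrary. Add $\lceil\varepsilon n\rceil+1$ equidistant points, including the endpoints. The resulting design $\tau'$ has $n'\le(1+\varepsilon)n+1$ gaps and norm $O(1/n)$. The function $\xi=1/(n'\Delta_{\tau'})$ is a probability density, and
\[
\frac{\xi_*^3}{\xi^2}+2\xi-3\xi_*=\frac{(\xi-\xi_*)^2(2\xi+\xi_*)}{\xi^2}\ge\frac{2(\xi-\xi_*)^2}\xi .
\]
Apply Theorem~\ref{thm:exact} with $c=c_*=24\kappa\xi_*^3$. Integrating the last display and using the Cauchy--Schwarz inequality, we get
\[
n'^2\delta(\tau_n)\ge n'^2\delta(\tau')\ge\kappa\int\frac{\xi_*^3}{\xi^2}-o(1)\ge\kappa\bigl(1+2\|\xi-\xi_*\|_{L^1}^2\bigr)-o(1).
\]
As $\varepsilon$ is arbitrary, (a) follows. Under the hypothesis of (c) we obtain $\limsup2\|\xi-\xi_*\|_{L^1}^2\le(1+\varepsilon)^2-1$. The distribution function of $\xi$ differs from the empirical one of $\tau_n$ by $O(\varepsilon+1/n)$, which proves (c).
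\end{proof}

By concavity, condition \eqref{equiv} characterises $c_*$ within $\cC$. It serves as an equivalence theorem: the optimal design density is proportional to the cube root of a loss density that is least favourable for that same design.

\section{Example: Gompertz model of tumour growth}

We return to the example of \citet{Lacko},
\[
\dif Y_t=(\varrho Y_t-bY_t\ln Y_t)\dif t+\gamma Y_t\,\dif W_t,
\]
but with $\gamma>0$ known. Let $(\ln Y_0,\varrho,b)$ range over a bounded set on which $b>0$. The process $X=\gamma^{-1}\ln Y$ solves \eqref{model} with
\[
f(t,x)=\mu-bx,\qquad g(t,x)=b\mu-b^2x,\qquad\text{where }\mu=\varrho/\gamma-\gamma/2 .
\]
For every $s$ this family lies in some $\Theta(s,R)$, so Theorem~\ref{thm:opt} applies. If only $Y_0$ is unknown, then $g$ is a scalar and the endpoints lose nothing.

Suppose next that $b$ is known and $\varrho$ is not. The term $b^2x$ is a scalar, so $c_\phi(t)=b^2\E Q(\mu,\mu)$ does not depend on $t$. Equidistant designs are then asymptotically optimal, whether or not $Y_0$ is known. More generally, take $f=\vartheta a(t)+b(t)x$ with known smooth $a$ and $b$ and an unknown bounded $\vartheta$. Every loss density is a multiple of $(\dot a+ab)^2$. Unless this function vanishes identically on $\D$, the density $\xi_*$ is proportional to $|\dot a+ab|^{2/3}$. This is the density of \citet{SY}, so in the linear one-parameter case ultimate deficiency and ultimate efficiency select the same limiting design.

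Finally, let the deceleration factor $b$ be unknown too. It enters the covariance of the observations, and the experiment is no longer a Gaussian shift. The loss densities are
\[
c_\phi(t)=\E\bigl[Q(b\mu,b\mu)-2X_t\,Q(b\mu,b^2)+X_t^2\,Q(b^2,b^2)\bigr].
\]
We have no closed form for $\kappa$ here, but \eqref{brier} gives a positive lower bound that can be evaluated by simulation. By Theorem~\ref{thm:opt}, as $\varepsilon\to0$, the number of measurements needed to come within $\varepsilon$ of continuous monitoring, simultaneously for all priors and all losses with values in $[0,1]$, is $(1+o(1))\sqrt{\kappa/\varepsilon}$.

\end{document}
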